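# SIMULTANEOUS SPARSE APPROXIMATION: CONVEX RELAXATION BY PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp showed that a penalized convex program finds the significant atoms common to several signals, and no spurious ones, when the residual is small relative to the exact recovery coefficient. The usual proofs of such results solve a restricted program and then certify its solution with a subgradient.

This paper gives a shorter proof. An arbitrary approximation is projected onto the span of the desired atoms, and the triangle inequality and the Pythagorean Theorem show that the objective does not increase. The same projection yields the companion theorem on error-constrained relaxation without Lagrange multipliers. All constants are preserved.

*Key words and phrases.* Convex relaxation, exact recovery coefficient, multiple measurement vectors, support recovery.

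## 1. Introduction

The analysis of convex relaxation turns on the following question.

> *Several signals are well approximated by the same few atoms. Why should a convex program that is offered the entire dictionary use only those atoms?*

Here is a direct answer. Suppose that an approximation uses some unwanted atoms, and replace each of them by its orthogonal projection onto the span of the desired ones. For each unit of coefficient weight moved, the penalty norm falls by at least the exact recovery coefficient. Meanwhile, half the squared error rises by at most the largest correlation between an atom and the residual. The hypothesis of Tropp's main theorem [Tro06a, Thm. 5.1] says exactly that the saving covers the cost.

We turn this observation into complete proofs of that theorem and of its companion [Tro06a, Thm. 6.1]. No result from the sparse approximation literature is assumed.

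One clause in each of the original statements needs correction. Uniqueness in the first theorem can fail when the exact recovery coefficient is zero, and the last item of the second theorem holds for the Euclidean norm of a row rather than its absolute sum. We give counterexamples to these two clauses and prove everything else as stated.

1.1. **Outline.** Sections 2 and 3 fix the notation and the two convex programs. Section 4 computes the effect of the projection. The main theorem is proved in Section 5 and its companion in Section 6. Section 7 compares the argument with earlier ones and identifies what it borrows.

## 2. Notation

We keep the conventions of [Tro06a]. The dictionary $\Phi\in\mathbb C^{d\times\Omega}$ has finitely many columns $\varphi_\omega$, called *atoms*, each of unit Euclidean norm. The $K$ input signals are the columns of $S\in\mathbb C^{d\times K}$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{trace}(Y^*X)$ and the Frobenius norm $\|\cdot\|_{\rm F}$. The arguments apply equally over the reals.

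The rows of a *coefficient matrix* $B\in\mathbb C^{\Omega\times K}$ are written $b_\omega$, and $\operatorname{rowsupp}(B)$ indexes the nonzero ones. We say that $B$ is *supported on* $\Lambda$ if $\operatorname{rowsupp}(B)\subseteq\Lambda$, and we identify such matrices with elements of $\mathbb C^{\Lambda\times K}$. The symbol $\|\cdot\|_{p,q}$ is the operator norm from $\ell_p$ to $\ell_q$. In particular, $\|\cdot\|_{\infty,\infty}$ is the largest $\ell_1$ norm of a row.

Throughout, $\Lambda\subseteq\Omega$ indexes a nonempty, linearly independent set of atoms, which form the matrix $\Phi_\Lambda$. Put
$$\Phi_\Lambda^\dagger=(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\Phi_\Lambda^*,\qquad P=\Phi_\Lambda\Phi_\Lambda^\dagger,$$
so that $P$ is the orthogonal projector onto their span. The best approximation of $S$ over $\Lambda$, its coefficients, and its residual are
$$A_\Lambda=PS,\qquad C_\Lambda=\Phi_\Lambda^\dagger S,\qquad R=S-A_\Lambda .$$
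The hypotheses involve the *exact recovery coefficient* and the *residual correlation*,
$$\eta=\operatorname{ERC}(\Lambda)=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^\dagger\varphi_\omega\|_1,\qquad \rho=\|\Phi^*R\|_{\infty,\infty}.$$
An empty maximum is zero.

## 3. Convex Relaxation

The convex substitute for the number of nonzero rows is the norm
$$\|B\|_{\rm rx}=\sum\nolimits_{\omega\in\Omega}\|b_\omega\|_\infty .$$
For a parameter $\gamma>0$, the penalty method solves
$$\min_B\ L(B),\qquad L(B)=\tfrac12\|S-\Phi B\|_{\rm F}^2+\gamma\|B\|_{\rm rx}.\tag{RX-PENALTY}$$
For a tolerance $\delta\ge0$, the error-constrained method solves
$$\min_B\ \|B\|_{\rm rx}\qquad\text{subject to}\qquad\|S-\Phi B\|_{\rm F}\le\delta.\tag{RX-ERROR}$$
Both objectives are continuous and have bounded sublevel sets. Hence the first program always has a solution, and the second has one whenever it is feasible.

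## 4. Lemmata

The main theorem needs only the first lemma.

**Lemma 4.1 (Projection).** *Given any coefficient matrix $B$, let $\widetilde B=\Phi_\Lambda^\dagger\Phi B$, which is supported on $\Lambda$, and put*
$$E=\Phi B-\Phi\widetilde B=(I-P)\Phi B,\qquad t=\sum\nolimits_{\omega\notin\Lambda}\|b_\omega\|_\infty .$$
*Then*
$$\|\widetilde B\|_{\rm rx}\ \le\ \|B\|_{\rm rx}-\eta\,t,\tag{4.1}$$
$$\|S-\Phi\widetilde B\|_{\rm F}^2\ \le\ \|S-\Phi B\|_{\rm F}^2+2\rho\,t-\|E\|_{\rm F}^2.\tag{4.2}$$

*Proof.* The triangle inequality, applied to $\widetilde B=\sum_\omega(\Phi_\Lambda^\dagger\varphi_\omega)\,b_\omega$, gives
$$\|\widetilde B\|_{\rm rx}\le\sum\nolimits_\omega\|\Phi_\Lambda^\dagger\varphi_\omega\|_1\,\|b_\omega\|_\infty .$$
The first factor equals $1$ for $\omega\in\Lambda$ and is at most $1-\eta$ otherwise. This proves (4.1).

The matrices $S-\Phi\widetilde B$ and $S-\Phi B$ have the same image under $P$, and their images under $I-P$ are $R$ and $R-E$. By the Pythagorean Theorem,
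$$\|S-\Phi\widetilde B\|_{\rm F}^2-\|S-\Phi B\|_{\rm F}^2=\|R\|_{\rm F}^2-\|R-E\|_{\rm F}^2=2\operatorname{Re}\langle R,E\rangle-\|E\|_{\rm F}^2 .$$
Since $PR=0$, we have $\langle R,E\rangle=\langle\Phi^*R,B\rangle$. The rows of $\Phi^*R$ vanish on $\Lambda$ and have $\ell_1$ norm at most $\rho$ elsewhere. So $|\langle R,E\rangle|\le\rho t$, which proves (4.2). ∎

The second lemma is used only in Section 6.

**Lemma 4.2.** *If $H$ is supported on $\Lambda$, then $\|H\|_{\rm rx}\le\|\Phi_\Lambda^\dagger\|_{2,1}\,\|\Phi H\|_{\rm F}$.*

*Proof.* Let $\xi$ be uniformly distributed on $\{\pm1\}^K$. Each entry of $H$ satisfies $h_{\lambda k}=\mathbb E[\xi_k(H\xi)_\lambda]$, so $\|h_\lambda\|_\infty\le\mathbb E|(H\xi)_\lambda|$. Sum over $\lambda$ and use $H=\Phi_\Lambda^\dagger\Phi H$ to get
$$\|H\|_{\rm rx}\le\mathbb E\|H\xi\|_1\le\|\Phi_\Lambda^\dagger\|_{2,1}\,\mathbb E\|\Phi H\xi\|_2 .$$
Finally, $(\mathbb E\|\Phi H\xi\|_2)^2\le\mathbb E\|\Phi H\xi\|_2^2=\|\Phi H\|_{\rm F}^2$. ∎

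## 5. The Penalty Method

5.1. **Performance of the Relaxation.** We can now prove the main theorem.

**Theorem 5.1 (Tropp).** *Assume that $\operatorname{ERC}(\Lambda)\ge0$ and*
$$\|\Phi^*(S-A_\Lambda)\|_{\infty,\infty}\le\gamma\operatorname{ERC}(\Lambda).$$
*Then the following statements hold.*

- *Exactly one solution $B_\star$ of* (RX-PENALTY) *is supported on $\Lambda$. If $\operatorname{ERC}(\Lambda)>0$, the program has no other solution.*
- *This solution obeys*
$$\|B_\star-C_\Lambda\|_{\infty,\infty}\le\gamma\,\|(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\|_{\infty,\infty}.$$
- *An index $\lambda\in\Lambda$ belongs to $\operatorname{rowsupp}(B_\star)$ whenever*
$$\sum\nolimits_{k=1}^K|C_\Lambda(\lambda,k)|>\gamma\,\|(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\|_{\infty,\infty}.$$

*Proof.* Let $B$ be any solution. By Lemma 4.1,
$$L(\widetilde B)\ \le\ L(B)-(\gamma\eta-\rho)\,t-\tfrac12\|E\|_{\rm F}^2.\tag{5.1}$$
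Since $\rho\le\gamma\eta$, the matrix $\widetilde B$ is also a solution, and $E=0$. Thus $B$ and $\widetilde B$ have the same objective value and the same error, hence the same norm. If $\eta>0$, then (4.1) forces $t=0$, so $B$ itself is supported on $\Lambda$. At most one solution is supported on $\Lambda$, because $\Phi_\Lambda$ is injective and so $L$ is strictly convex on $\mathbb C^{\Lambda\times K}$. This proves the first item.

Next, put $Y=S-\Phi B_\star$ and fix $\lambda\in\Lambda$. Choose a row vector $v$ with unimodular entries such that $\langle\varphi_\lambda^*Y,v\rangle=\|\varphi_\lambda^*Y\|_1$. Adding $\varepsilon v$ to row $\lambda$ of $B_\star$ cannot lower $L$, so
$$0\le-\varepsilon\|\varphi_\lambda^*Y\|_1+\tfrac12\varepsilon^2K+\gamma\varepsilon\qquad\text{for all }\varepsilon>0 .$$
Therefore $\|\Phi_\Lambda^*Y\|_{\infty,\infty}\le\gamma$. The second item now follows from the identity
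$$C_\Lambda-B_\star=(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\,\Phi_\Lambda^*Y .$$
If row $\lambda$ of $B_\star$ vanishes, the second item bounds the absolute sum of row $\lambda$ of $C_\Lambda$. This gives the third. ∎

5.2. **Example: The Endpoint.** The statement in [Tro06a] asserts uniqueness among all coefficient matrices even when $\operatorname{ERC}(\Lambda)=0$. Whenever the solution is unique, Theorem 5.1 shows that it has all the advertised properties. But uniqueness can fail.

Take $K=1$ and $\Lambda=\{1,2\}$, with
$$\Phi=\begin{bmatrix}1&0&1/2&1/2\\0&1&1/2&1/2\\0&0&1/\sqrt2&-1/\sqrt2\end{bmatrix},\qquad S=(1+\gamma)\begin{bmatrix}1\\1\\0\end{bmatrix}.$$
Here $\eta=\rho=0$, so the hypotheses hold. Minimizing over the first two coordinates gives $B_\star=(1,1,0,0)^T$. The vector $(0,0,1,1)^T$ synthesizes the same signal and has the same norm, so it is a second solution.

## 6. The Error-Constrained Method

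6.1. **Performance of the Relaxation.** The projection may violate the constraint in (RX-ERROR). A short step toward $C_\Lambda$ restores feasibility, and it costs less than the projection saved.

**Theorem 6.1 (Tropp).** *Assume that $\operatorname{ERC}(\Lambda)>0$ and*
$$\delta^2\ge\|S-A_\Lambda\|_{\rm F}^2+\left[\frac{\|\Phi_\Lambda^\dagger\|_{2,1}\,\|\Phi^*(S-A_\Lambda)\|_{\infty,\infty}}{\operatorname{ERC}(\Lambda)}\right]^2 .$$
*Then the following statements hold.*

- *The program* (RX-ERROR) *has a unique solution $B_\star$, and it is supported on $\Lambda$.*
- *This solution obeys $\|B_\star-C_\Lambda\|_{\rm F}\le\delta\,\|\Phi_\Lambda^\dagger\|_{2,2}$.*
- *An index $\lambda\in\Lambda$ belongs to $\operatorname{rowsupp}(B_\star)$ whenever row $\lambda$ of $C_\Lambda$ has Euclidean norm greater than $\delta\,\|\Phi_\Lambda^\dagger\|_{2,2}$.*

*Proof.* Write $\kappa=\|\Phi_\Lambda^\dagger\|_{2,1}$ and $r=(\delta^2-\|R\|_{\rm F}^2)^{1/2}$. The hypothesis says that $\rho\le r\eta/\kappa$. For $Z$ supported on $\Lambda$,
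$$\|S-\Phi Z\|_{\rm F}^2=\|R\|_{\rm F}^2+\|A_\Lambda-\Phi Z\|_{\rm F}^2,\tag{6.1}$$
so $Z$ is feasible exactly when $\|A_\Lambda-\Phi Z\|_{\rm F}\le r$. In particular, $C_\Lambda$ is feasible.

Let $B$ be a solution, and suppose that $t>0$ in Lemma 4.1. Put $u=\|A_\Lambda-\Phi\widetilde B\|_{\rm F}$. By (4.2) and (6.1),
$$u^2\le r^2+2\rho t<(r+\eta t/\kappa)^2 .$$
Set $Z=\widetilde B$ if $u\le r$, and $Z=\widetilde B+(1-r/u)(C_\Lambda-\widetilde B)$ otherwise. Then $Z$ is feasible, and
$$\|\Phi(Z-\widetilde B)\|_{\rm F}=\max\{u-r,0\}<\eta t/\kappa .$$
Lemma 4.2 and (4.1) give $\|Z\|_{\rm rx}<\|\widetilde B\|_{\rm rx}+\eta t\le\|B\|_{\rm rx}$, a contradiction. So every solution is supported on $\Lambda$.

Suppose there were two distinct solutions. Their common norm would be positive, and they would synthesize different matrices because $\Phi_\Lambda$ is injective. By the parallelogram law, their midpoint would have error strictly below $\delta$. Shrinking the midpoint slightly would give a feasible matrix with norm below the optimum. So the solution is unique.

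Finally,
$$\|C_\Lambda-B_\star\|_{\rm F}=\|\Phi_\Lambda^\dagger(A_\Lambda-\Phi B_\star)\|_{\rm F}\le r\,\|\Phi_\Lambda^\dagger\|_{2,2}\le\delta\,\|\Phi_\Lambda^\dagger\|_{2,2}.$$
The last item follows because the Frobenius norm dominates the Euclidean norm of each row. ∎

6.2. **Example: The Row Threshold.** In [Tro06a], the last item is stated with the absolute row sum. The two versions agree when $K=1$, but the row-sum version is false for every $K\ge2$.

Take $\Phi=I_2$, $\Lambda=\{1\}$ and $\delta=\sqrt K$. Let $S$ have a first row of ones and a second row of zeros. Then $\eta=1$ and $R=0$, so the hypotheses hold. The solution is $B_\star=0$, although the row sum $K$ exceeds $\delta\|\Phi_\Lambda^\dagger\|_{2,2}=\sqrt K$.

By the Cauchy–Schwarz inequality, the row-sum version becomes true when its threshold is multiplied by $\sqrt K$. The example shows that no smaller factor works.

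## 7. Comparison with Previous Work

The proof of Theorem 5.1 in [Tro06a] follows the single-signal analysis in [Tro06b]. It characterizes the minimizer of a restricted program by a subgradient equation, computes the subdifferential of $\|\cdot\|_{\rm rx}$, and then perturbs the minimizer in one row outside $\Lambda$ at a time. The single-signal argument later received a corrigendum concerning nondifferentiability [Tro09]. For the proof of Theorem 6.1, the reader of [Tro06a] is referred to [Tro06b].

The shortest earlier route that we know is the dual certificate, or primal–dual witness, method of Fuchs [Fuc05] and Wainwright [Wai09]. It was developed for row-sparse problems in [NW11, OWJ11], and it remains in current use [MP26]. That method has four steps:

1. Solve the program restricted to $\Lambda$, and extract a subgradient from its optimality conditions.
2. Extend the subgradient to the other rows, and verify dual feasibility.
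3. Apply the optimality conditions in the converse direction to certify a global solution.
4. Use *strict* dual feasibility and complementary slackness to confine every other solution to $\Lambda$.

The fourth step needs a further argument to reach the full theorem, since strict feasibility can fail when $\rho=\gamma\eta>0$. An example is $\Phi=I_2$, $\Lambda=\{1\}$, $S=(0,\gamma)^T$.

Lemma 4.1 replaces all four steps with a comparison between $B$ and one explicit linear image of $B$. It involves no auxiliary program, subgradient or dual variable, and the case $\rho=\gamma\eta$ needs no separate treatment. Certificates do have an advantage outside the two theorems considered here. They yield finer conditions that depend on the signs of the solution, such as the first condition in [Tro06a, Lem. 4.5], and we do not recover those.

Several ingredients have precedents. The closest is Tropp's analysis of noiseless Basis Pursuit [Tro04], which applies $\Phi_\Lambda^\dagger$ to a competing exact representation and compares $\ell_1$ norms. Inequality (4.1) is a quantitative matrix form of that step. Van de Geer and Bühlmann [GB09, Sec. 6] split the noiseless Lasso fit into its components along and orthogonal to the desired span, and they analyze these components through the Karush–Kuhn–Tucker conditions. The bound $\|\Phi_\Lambda^*Y\|_{\infty,\infty}\le\gamma$ and its use in the distance estimate are standard. Lemma 4.2 is a dual form of a norm inequality used in [Tro06a, Cor. 4.4], and averaging over signs is a classical way to prove such inequalities.

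What we add is the use of the projection as a competitor for *inexact* approximations, with its cost measured by (4.2), together with the step that restores feasibility in Section 6.
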